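# The Sharp Accuracy of Bootstrap Error Estimates for Randomized Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Newton methods save work by sampling the Hessian, and the bootstrap can estimate the error that this sampling causes. For the Newton decrement in NEWTON SKETCH and GIANT, Chen and Lopes (2020) bounded the undercoverage of the bootstrap by roughly $K^3/\sqrt t+1/\sqrt B$, provided that the number of workers $m$ is $O(t)$. Here $t$ is the local sample size, $B$ is the number of bootstrap samples, and $K$ is the ridge coherence times the effective dimension. For the same algorithms on non-degenerate problems, we prove the two-sided bound
$$\frac{K}{\sqrt{mt}}+\frac{K^2\sqrt m}{t^{3/2}}+\frac1B,$$
which holds for every $m$ and has no logarithmic factors. The first two terms give the exact worst-case order of the distance between the bootstrap and true error distributions. Moreover, bootstrap quantiles have uniformly correct coverage if and only if $K^2/t\ll m\ll t^3/K^4$.

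## 1. Introduction

Sampling is a standard way to make Newton's method affordable on large data sets. NEWTON SKETCH (Pilanci & Wainwright, 2017) replaces the Hessian by one random approximation. GIANT (Wang et al., 2018) averages the Newton steps of many workers, each of which holds a small sample. In both cases the error of the output is unknown to the user.

Chen and Lopes (2020) proposed to estimate this error by resampling each worker's rows, and they proved a non-asymptotic coverage guarantee. Their guarantee needs a local sample size larger than the sixth power of the effective dimension. It also limits the number of workers, gains nothing when workers are added, and does not exclude overcoverage.

This paper determines how accurate their method is. Adding workers first helps, because the variance is then learned from $mt$ rows. It eventually hurts, because the bootstrap reproduces each worker's bias only to first order, and the remainder does not average out. We quantify both effects and prove matching lower bounds.

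### 1.1. Background and Setting

For data $(a_i,b_i)\in\mathbb R^d\times\mathbb R$ and $\gamma>0$, consider
$$f(w)=\tfrac1n\textstyle\sum_{i=1}^n\varphi(a_i^\top w,b_i)+\tfrac\gamma2\|w\|^2,$$
where $\varphi$ is convex and twice differentiable in its first argument. At an iterate $w_k$, let $g=\nabla f(w_k)$ and $\tilde a_i=(\partial_1^2\varphi(a_i^\top w_k,b_i))^{1/2}a_i$. The Hessian is then
$$H=\tfrac1n\textstyle\sum_{i=1}^n\tilde a_i\tilde a_i^\top+\gamma I .$$

**The two algorithms.** Each of $m$ workers independently draws a list $\mathcal I_j$ of $t$ indices, uniformly and with replacement, and forms
$$\tilde H_j=\tfrac1t\textstyle\sum_{i\in\mathcal I_j}\tilde a_i\tilde a_i^\top+\gamma I .$$
The Newton step is approximated by $\frac1m\sum_j\tilde H_j^{-1}g$. The case $m=1$ is NEWTON SKETCH with uniform sampling, and the case $mt=n$ is GIANT.

### 1.2. Problem Formulation

The squared Newton decrement is the usual basis for stopping rules. This quantity, its approximation, and the relative error are
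$$\delta^2=g^\top H^{-1}g,\qquad \tilde\delta^2=\tfrac1m\textstyle\sum_{j=1}^m g^\top\tilde H_j^{-1}g,\qquad \varepsilon=|\tilde\delta^2-\delta^2|/\delta^2 ,$$
with $\varepsilon=0$ if $g=0$. The task is to compute from the sampled rows a number $\hat q_\alpha$ for which $\mathbb P(\varepsilon\le\hat q_\alpha)$ is close to $1-\alpha$.

### 1.3. Related Work and Contributions

The closest result is Theorem 1 of Chen and Lopes (2020), recalled in (2) below. We know of no later improvement of it. Bootstrap error estimates have also been justified for sketched least squares (Lopes et al., 2018) and sketched ridge regression (Narahara et al., 2026). Those results are asymptotic, and they concern one sketch in fixed dimension. Wang et al. (2024) develop asymptotic inference for a wider range of sketches. Chen and Peng (2021) study within-block resampling for general symmetric statistics.

The bias of an inverted sketch is analyzed by Dereziński et al. (2021) and Niu et al. (2025). Zhang et al. (2013) use resampling to reduce bias in distributed averaging, and Liu and Schäfer (2026) do so for sketched ridge regression. Chang et al. (2023) use an explicit bias correction to carry regression inference beyond the square-root dimension barrier. Thus the principle that a first-order bias estimate leaves a second-order error is known.

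Our contribution is a two-sided coverage bound with the correct joint dependence on $(K,m,t)$, together with lower bounds. Two ideas in the proofs are borrowed. Splitting a sum into halves, so that each half smooths the other, comes from the convolution inequality of Mattner (2024). We use a weighted form of it to handle the dependence between $\varepsilon$ and $\hat q_\alpha$. The treatment of finite $B$ by uniform order statistics goes back to Hall (1986).

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\infty$ the supremum norm, and $\|W\|_{L_2}=(\mathbb E\|W\|^2)^{1/2}$. The relations $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $c$ is an absolute constant that may vary. We write $x\wedge y=\min(x,y)$.

## 2. Methods

We analyze the decrement output of Algorithms 1 and 2 of Chen and Lopes (2020), with no modification. Both can be written as follows.

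> **Bootstrap error estimation.** Repeat these steps independently $B$ times.
>
> 1. Each worker $j$ draws $t$ indices with replacement from $\mathcal I_j$ and forms the corresponding matrix $\tilde H_j^*$.
> 2. Compute $\tilde\delta^{*2}=\frac1m\sum_j g^\top(\tilde H_j^*)^{-1}g$ and $\varepsilon^*=|\tilde\delta^{*2}-\tilde\delta^2|/\tilde\delta^2$.
>
> Return as $\hat q_\alpha$ the $\lceil(1-\alpha)B\rceil$-th smallest of the $B$ values of $\varepsilon^*$.

Let $F$ be the distribution function of $\varepsilon$. Let $F^*$ be that of $\varepsilon^*$ given the sampled rows, and let $q^*(a)=\inf\{x:F^*(x)\ge a\}$.

## 3. Theory

**Theoretical setup.** As in Chen and Lopes (2020), the data are fixed and fresh samples are drawn at each iteration. Probabilities are conditional on $w_k$, except in (2) and Corollary 1.

**Notation and definitions.** With $i$ uniform on $\{1,\dots,n\}$ in the second formula, put
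$$K=\max_{i\le n}\tilde a_i^\top H^{-1}\tilde a_i,\qquad \sigma^2=\operatorname{var}\big((\tilde a_i^\top H^{-1}g)^2/\delta^2\big),\qquad \tau=\sigma\wedge1 .$$
In the notation of Chen and Lopes, $K=\mu_k^\gamma d_k^\gamma$. Their Assumption 1 says that
$$\sigma^2\ge \frac1{c_0(1+\gamma)^2}\quad\text{unless }\tilde a_i^\top H^{-1}g=0\text{ for all }i. \tag{1}$$
Under (1), with $m\lesssim t$ and $mt\le n$, they prove
$$\mathbb P(\varepsilon\le\hat q_\alpha)\ge1-\alpha-c\,\frac{(1+\gamma)^3\,\mathbb E[K^3]\log(n)^c}{\sqrt t}-c\sqrt{\frac{\log B}{B}} . \tag{2}$$
Our bound is stated in terms of $\omega=\omega_1+\omega_2+\omega_3$, where
$$\omega_1=\frac{K}{\tau\sqrt{mt}},\qquad \omega_2=\frac{K(K\wedge1)}{\tau^2t},\qquad \omega_3=\frac{K^2\sqrt m}{\tau\,t^{3/2}} . \tag{3}$$
If $\tau\ge K^{-1/2}$, then $\omega_2\le\sqrt{\omega_1\omega_3}$, so the middle term can be dropped.

**Theorem 1.** *Suppose $\sigma>0$. There is an absolute constant $c$ such that, for all $m,t,B\ge1$ and $\alpha\in(0,1)$,*
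$$\Big|\,\mathbb P(\varepsilon\le\hat q_\alpha)-\frac{\lceil(1-\alpha)B\rceil}{B+1}\Big|\le c\,\omega .$$
*In addition,*
$$\sup_{0<a<1}|\mathbb P(\varepsilon\le q^*(a))-a|\le c\,\omega\qquad\text{and}\qquad \mathbb E\|F^*-F\|_\infty\le c\,\omega . \tag{4}$$

**Corollary 1.** *Under the hypotheses of (2),*
$$\mathbb P(\varepsilon\le\hat q_\alpha)\ge1-\alpha-\frac1{B+1}-c\,\mathbb E\Big[\frac{(1+\gamma)K}{\sqrt{mt}}+\frac{(1+\gamma)^2K^2}{t}\Big].$$

**Remarks.** Since $\sigma\le K$, the variance bound in (1) forces $(1+\gamma)K\gtrsim1$. Hence both terms in the last expectation are at most of order $(1+\gamma)^3K^3/\sqrt t$. For fixed $\gamma$ and $\tau$, the two results compare as follows.

| | Bound (2), ignoring logarithms | Theorem 1 |
|---|---|---|
| Error for $m=1$ | $K^3/\sqrt t$ | $K/\sqrt t$ |
| Error for $m\asymp t/K$ | $K^3/\sqrt t$ | $K^{3/2}/t$ |
| Workers allowed, $K$ fixed | $m\lesssim t$ | $m\ll t^3$ |
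| Monte Carlo error | $B^{-1/2}$ | at most $1/(B+1)$ |

For GIANT, the bound becomes $K/\sqrt n+K^2m^2/n^{3/2}$. The Monte Carlo error can also vanish entirely: for $\alpha=0.05$ and $B=19$, the target coverage in Theorem 1 is exactly $0.95$.

**Sharpness of the bound.** Now regard $K$ and $\tau$ as given numbers, and define $\omega$ by (3). Consider all problems with $n\ge mt$, $\mu_k^\gamma d_k^\gamma\le K$ and $\sigma\ge\tau$. Let $\mathcal C$ and $\mathcal D$ be the suprema over these problems of the first and second left-hand sides in (4).

**Theorem 2.** *There is an absolute constant $c$ such that the following hold whenever $c\le K\le t/c$ and $K^{-1/2}\le\tau\le1/2$.*

*(a) For every $m\ge1$, we have $\mathcal D\asymp\omega\wedge1$.*

*(b) If $m=1$ or $m\ge ct/K$, then $\mathcal C\asymp\omega\wedge1$.*

*(c) Along any sequence of such parameters, $\mathcal C\to0$ if and only if*
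$$K^2/(\tau^2t)\ \ll\ m\ \ll\ \tau^2t^3/K^4 .$$

**Remarks.** The examples in the proof are ridge regression problems, and at both ends of the range in (c) the bootstrap fails by undercovering. When $m\lesssim t/K$ and $\omega$ is small, the lower bound in (a) holds for every estimate of $F$ computed from the sampled rows. The example for large $m$ has effective dimension of order $K$ but a large ambient dimension.

Two questions remain open. For $1<m<ct/K$, we determine the order of $\mathcal D$ and whether $\mathcal C\to0$, but not the order of $\mathcal C$. We also do not prove that $\omega_2$ is sharp when $\tau<K^{-1/2}$.

## A. Estimates for a Single Worker

A *model with bound $K$* consists of a unit vector $u$ and a finitely supported random vector $z$ with $\|z\|^2\le K$ and $\Sigma=\mathbb Ezz^\top\preceq I$. In this appendix, $K\le2t^{2/3}$ and $t$ exceeds a large absolute constant, so $K/t$ is small. Put $\kappa=K\wedge1$ and
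$$X=zz^\top-\Sigma,\quad \xi=u^\top Xu,\quad \sigma^2=\mathbb E\xi^2,\quad \beta=\mathbb E\|Xu\|^2,\quad M=\mathbb E[\xi X].$$
For every unit vector $w$, even without the condition $\Sigma\preceq I$,
$$\|X\|\le K,\quad \mathbb EX^2\preceq K\Sigma,\quad \|M\|\le\sigma\sqrt{K\|\Sigma\|},\quad \mathbb E(w^\top Xu)^2\le\|\Sigma\|^2+\|M\|. \tag{5}$$
The third bound is Cauchy–Schwarz. The fourth follows from $\mathbb E(w^\top z)^2(u^\top z)^2=(w^\top\Sigma w)(u^\top\Sigma u)+w^\top Mw$. Since $\|\Sigma\|\le\kappa$, we have $\sigma^2\le\beta\le K\kappa$, and so
$$\Lambda:=\frac{K\kappa}t+\frac{\sigma K^{3/2}}t+\frac{K^3}{t^2}\ \lesssim\ \frac{K^2}t .$$

Take $t$ independent copies of $z$, and write $P_t$ for the average over them. Let $D=P_tX$ and $\mathcal E=\{\|D\|\le1/2\}$. Let $G=(I+D)^{-1}$ on $\mathcal E$, and $G=I$ otherwise. Define
$$y=Du,\quad \bar\xi=P_t\xi,\quad \zeta=(G-I)u,\quad Q=y^\top Gy,\quad Y=1-\bar\xi+Q .$$
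We always have $\|\zeta\|\le2\|y\|$ and $0\le Q\le2\|y\|^2$. On $\mathcal E$, we have $G=I-D+DGD$, and hence $Y=u^\top(I+D)^{-1}u\in[2/3,2]$. A subscript $-$ denotes the same objects built from $D_-=D-X_1/t$. These are independent of $X_1$.

**Negligible terms.** We use Theorem 7.7.1 of Tropp (2015). Let $D$ be a sum of independent centered symmetric matrices of norm at most $L$, let $\mathbb ED^2\preceq V$, and put $v=\|V\|$. Then, for $x\ge\sqrt v+L/3$,
$$\mathbb P(\|D\|\ge x)\le 8\,\frac{\operatorname{tr}V}{v}\exp\Big(\frac{-x^2/2}{v+Lx/3}\Big).$$
Take $L=K/t$, and let $V$ be $(K/t)\Sigma$ with its top eigenvalue raised to $K/t$. Since $t/K\ge t^{1/3}/2$, this gives
$$\mathbb P(\|D\|>1/4)\le8(K+1)e^{-t/(35K)}\lesssim K^4t^{-60}. \tag{6}$$
All variables in Lemmas 1 and 2 are $O(t^{10})$. Changing one of them on the event in (6) therefore costs $O(K^2t^{-20})$ in $L_2$. We call such a change negligible, since every bound in those lemmas absorbs it.

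**Moments.** For independent centered vectors $W_i$ and $2\le q\le 8$, Rosenthal's inequality in Hilbert space (Pinelis, 1994) states that
$$\textstyle\mathbb E\|\sum W_i\|^q\lesssim(\sum\mathbb E\|W_i\|^2)^{q/2}+\sum\mathbb E\|W_i\|^q .$$
For unit $w$ and $1\le p\le4$, we obtain
$$\mathbb E\|Dw\|^{2p}\lesssim(K/t)^p,\qquad \mathbb E[\xi_1^2\|y\|^{2p}]\lesssim\sigma^2(K/t)^p,\qquad \|\mathbb E\zeta\|\lesssim K/t . \tag{7}$$
The first bound follows from Rosenthal's inequality and (5), and it also holds for $D_-$. The second then follows from $\|y\|\le\|y_-\|+K/t$. For the third, on $\mathcal E$ we have $w^\top\zeta=-w^\top y+(Dw)^\top Gy$, and $\mathbb Ey=0$. The same argument applies to $\zeta_-$.

**Lemma 1.** *We have $|\mathbb EQ-\beta/t|\lesssim K^2/t^2$ and $\operatorname{var}Q+|\mathbb E\bar\xi Q|\lesssim\Lambda/t$.*

*Proof.* On $\mathcal E$,
$$Q=u^\top D^2u-u^\top D^3u+u^\top D^2GD^2u .$$
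Here $\mathbb Eu^\top D^2u=\beta/t$ and $|\mathbb Eu^\top D^3u|=t^{-2}|\mathbb Eu^\top X^3u|\le K^2/t^2$. The expansion of $t^4\,\mathbb Eu^\top D^4u$ has $t$ diagonal terms, each at most $K^3$. It also has $3t(t-1)$ paired terms, each at most $K^2$ by (5) and Cauchy–Schwarz. This proves the first claim.

For the second claim, suppose $\|D\|\le1/4$. The resolvent identity gives
$$G=G_--t^{-1}G_-X_1G_-+t^{-2}G_-X_1GX_1G_- .$$
Consequently,
$$t(Q-Q_-)=-2\zeta_-^\top X_1u-\zeta_-^\top X_1\zeta_-+W,$$
where $|W|\le2\|X_1G_-u\|^2/t$ up to a negligible term. By (5), $\|W\|_{L_2}\lesssim K^{3/2}/t$. The Efron–Stein inequality, (5) and (7) now yield
$$t\operatorname{var}Q\le t^2\,\mathbb E(Q-Q_-)^2\lesssim(\kappa+\sigma\sqrt K)K/t+K^3/t^2=\Lambda .$$
Finally, by symmetry and independence,
$$t\,\mathbb E\bar\xi Q=t\,\mathbb E\xi_1(Q-Q_-)=-2(\mathbb E\zeta_-)^\top Mu-\mathbb E\zeta_-^\top M\zeta_-+\mathbb E\xi_1W .$$
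Each term is $O(\sigma K^{3/2}/t)$. ∎

The bootstrap replaces $\sigma$ and $\beta$ by plug-in versions. Let $\hat X_i=X_i-D$ and $\tilde\sigma^2=P_t\xi^2$. On $\mathcal E$, define
$$\hat\sigma^2=P_t(u^\top G\hat XGu)^2,\qquad \hat\beta=P_t\|G^{1/2}\hat XGu\|^2 .$$
Off $\mathcal E$, put $\hat\sigma=\sigma$ and $\hat\beta=\beta$.

**Lemma 2.** *The following bounds hold.*

*(a) $\hat\beta\lesssim K$, $\ |\mathbb E\hat\beta-\beta|\lesssim K^2/t$, and $\|\hat\beta-\beta\|_{L_2}\lesssim K^{3/2}/\sqrt t$.*

*(b) $|\mathbb E\hat\sigma^2-\sigma^2|\lesssim\Lambda$ and $\|\hat\sigma^2-\sigma^2\|_{L_2}\lesssim\Lambda+\sigma K/\sqrt t$.*

*(c) If $\sigma>0$, then $|\hat\sigma-\sigma|\lesssim|\tilde\sigma^2-\sigma^2|/\sigma+|\bar\xi|+\sqrt K\|y\|$.*

*Proof.* Pointwise statements below are made on $\mathcal E$. There, $\|P_tzz^\top\|\le\frac32\kappa$ and $\|D\|\le\kappa$. Applying (5) to the empirical law gives $\|P_t\hat X^2\|\lesssim K$. Hence $\hat\beta\lesssim K$ and $\|P_tX^2\|\lesssim K$.

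(a) Let $\Gamma^2=P_t\|DXu\|^2$. Then
$$\mathbb E\Gamma^2\le2\,\mathbb E\|D_-X_1u\|^2+2t^{-2}\,\mathbb E\|X^2u\|^2\lesssim K^2/t .$$
Use $P_t[\hat XG\hat X]=P_t[XGX]-DGD$ and $Gu=u+\zeta$ to write $\hat\beta=J_1+J_2+J_3+J_4$, where
$$J_1=P_t\|Xu\|^2,\qquad J_2=P_t[u^\top X(G-I)Xu],\qquad J_3=2\zeta^\top P_t[X^2]u,$$
$$J_4=2P_t[\zeta^\top X(G-I)Xu]+P_t[\zeta^\top XGX\zeta]-y^\top G^3y .$$
The term $J_1$ has mean $\beta$ and variance at most $K^3/t$. The others satisfy
$$|J_2|\lesssim\sqrt K\,\Gamma,\qquad|J_3|\lesssim K\|y\|,\qquad|J_4|\lesssim\sqrt K\|y\|\Gamma+(K+1)\|y\|^2 .$$
Together with $\|y\|\le\kappa$, these give the $L_2$ bound.

It remains to show that $J_2,J_3,J_4$ have means $O(K^2/t)$. For $J_4$, use the last display and $\mathbb E\|y\|^2\le K\kappa/t$. For $J_2$, we have $|J_2+P_t[u^\top XDXu]|\le2\Gamma^2$ and $\mathbb EP_t[u^\top XDXu]=t^{-1}\mathbb Eu^\top X^3u$. For $J_3$, the vector $P_t[X^2]u$ has a mean of norm at most $K$, and it deviates from that mean by at most $K^{3/2}/\sqrt t$ in $L_2$. Now apply (7) and Cauchy–Schwarz.

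(b), (c) Write $u^\top G\hat X_iGu=\xi_i-\bar\xi+\chi_i$, where $\chi_i=2\zeta^\top\hat X_iu+\zeta^\top\hat X_i\zeta$. Since $P_t\chi^2\lesssim K\|y\|^2$, the triangle inequality in $L_2(P_t)$ proves (c).

Let $\hat M=P_t[\xi X]-\bar\xi D$, which is the empirical version of $M$. Then
$$\hat\sigma^2=\tilde\sigma^2-\bar\xi^2+4\zeta^\top\hat Mu+\big(2\zeta^\top\hat M\zeta+P_t\chi^2\big).$$
By (5) for the empirical law, $\|\hat M\|\lesssim\tilde\sigma\sqrt K$, and the bracket is
$$O\big((\kappa+\tilde\sigma\sqrt K)\|y\|^2+K\|y\|^4\big).$$
By (7), its $L_2$ norm is $O(\Lambda)$.

Each of $\tilde\sigma^2-\sigma^2$, $\bar\xi^2$ and $\zeta^\top\hat Mu$ has $L_2$ norm $O(\sigma K/\sqrt t)$. For the first two use $|\xi|\le K$, and for the third use (7). The means of the first two are $0$ and $\sigma^2/t\le\Lambda$. For the third, $\|\hat Mu-Mu\|_{L_2}\le2\sigma K/\sqrt t$, so
$$|\mathbb E\zeta^\top\hat Mu|\le\|\mathbb E\zeta\|\,\|M\|+2\|\zeta\|_{L_2}\,\sigma K/\sqrt t\lesssim\sigma K^{3/2}/t .\qquad∎$$

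## B. Gaussian Approximation

**Lemma 3.** *Let $(Z_l,U_l,V_l)$, $l=1,2$, be two independent triples with $U_l,V_l\ge0$, $Z_l\sim N(0,v_l)$ and $v_l\in[1/6,1]$. Write $Z,U,V$ for the sums over $l$. For every real $x$,*
$$\mathbb P\big(|Z-x|\le V+(1+|x|)U\big)\lesssim\textstyle\sum_l(\mathbb EV_l+\|U_l\|_{L_2}).$$

*Proof.* By symmetry, it suffices to treat the events $|Z-x|\le4V_1$ and $|Z-x|\le4(1+|x|)U_1$. Condition on the first triple, and let $p_2$ be the density of $Z_2$. The first event has conditional probability $O(V_1)$.

For the second, discard $\{U_1>1/8\}$ by Markov's inequality. The event then confines $Z_2$ to an interval of length $8(1+|x|)U_1$. Every point $w$ of this interval satisfies $1+|x|\le2(1+|Z_1|+|w|)$, so $(1+|x|)p_2(w)\lesssim1+|Z_1|$. The conditional probability is therefore $O(U_1(1+|Z_1|))$, and Cauchy–Schwarz finishes the proof. ∎

Let $\Psi_{\theta,s}$ be the distribution function of the absolute value of a $N(\theta,s^2)$ variable, and let $\Psi_\theta=\Psi_{\theta,1}$.

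**Lemma 4.** *Let $\theta\ge0$, $s\in[1/2,2]$ and $U=|\hat\theta-\theta|+|s-1|$. Then $\|\Psi_{\hat\theta,s}-\Psi_\theta\|_\infty\lesssim U$. If $r>0$ and $\Psi_{\hat\theta,s}(\hat r)=\Psi_\theta(r)$, then $|\hat r-r|\lesssim U(1+|r-\theta|)$.*

*Proof.* The first claim follows from the corresponding bound for normal distribution functions. For the second, a shift of the mean moves each quantile by at most the size of the shift, so we may take $\hat\theta=\theta$. Define $r(s)$ by $\Psi_{\theta,s}(r(s))=\Psi_\theta(r)$. Implicit differentiation gives
$$s\,r'(s)=r(s)-\theta\tanh\big(r(s)\theta/s^2\big).$$
Thus $|s\,r'(s)|\le|r(s)-\theta|+2\theta e^{-r(s)\theta/2}$. The last term is at most $4|r(s)-\theta|$ if $r(s)\le\theta/2$, and it is $O(1)$ otherwise. Gronwall's inequality completes the proof. ∎

We now return to the problem of Theorem 1, with its parameters $K$ and $\sigma$. From here on, $K$ is used only as an upper bound on $\mu_k^\gamma d_k^\gamma$. Put
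$$s_0=\sigma/\sqrt{mt},\qquad\eta=\omega_1+\omega_2+\sqrt{\omega_1\omega_3},\qquad\eta'=(1+\omega_3^2)\eta .$$
Assume $\eta\le c_*$ for a small absolute constant $c_*$. From $\sigma^2\le K\kappa$ and $\sqrt{\omega_1\omega_3}=K^{3/2}/(\tau t)$, we get
$$K\le t^{2/3},\qquad \max(1/t,\ K/t,\ s_0,\ \Lambda/\sigma^2)\lesssim\eta,\qquad mK^4t^{-60}\le\eta' . \tag{8}$$
In particular, Appendix A applies to every model with bound $2K$.

Divide the $mt$ draws into two *halves*. If $m\ge2$, the first half consists of the first $\lfloor m/2\rfloor$ workers. If $m=1$, it consists of the first $\lfloor t/2\rfloor$ draws. Each half holds between one and two thirds of the draws.

**Lemma 5.** *Let the workers draw independently from possibly different models with bound $2K$. For fixed $w_j\in[2/3,2]$, put*
$$S=\frac1{ms_0}\sum_jw_j(Y_j-1).$$
*Let $v_l$ be the variance contributed by half $l$ to the linear part $-(ms_0)^{-1}\sum_jw_j\bar\xi_j$, and suppose $v_1,v_2\in[1/6,1]$. Then there are independent pairs $(Z_l,V_l)$, each determined by half $l$ and independent auxiliary randomness, such that*
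$$Z_l\sim N(0,v_l),\qquad|S-\mathbb ES-Z_1-Z_2|\le V_1+V_2,\qquad V_l\ge 0,\qquad\mathbb EV_l\lesssim\eta .$$
*Consequently, the law of $S$ is within $O(\eta)$ of $N(\mathbb ES,v_1+v_2)$ in Kolmogorov distance.*

*Proof.* The last claim follows from Lemma 3 with $U=0$. For the rest, we use two standard facts from Stein's method (Chen et al., 2011, Chapters 2–3).

- For $v\in[1/6,1]$, a variable $W$ can be coupled to $Z\sim N(0,v)$ so that $\mathbb E|W-Z|\lesssim\sup_f|\mathbb E[vf'(W)-Wf(W)]|$. The supremum is over $f$ with $\|f'\|_\infty,\|f''\|_\infty\le1$.
- If $L$ is a sum of independent centered variables bounded by $b$, then $|\mathbb E[\operatorname{var}(L)f'(L)-Lf(L)]|\lesssim b\operatorname{var}(L)\|f''\|_\infty$.

The summands of the linear part of $S$ are bounded by $4\omega_1$.

Suppose $m=1$. The two facts couple each half of the linear part to a Gaussian at cost $O(\omega_1)$. Splitting $y=y^{(1)}+y^{(2)}$ by halves gives
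$$|Q-\mathbb EQ|\le\mathbb EQ+4\|y^{(1)}\|^2+4\|y^{(2)}\|^2 .$$
Each term has mean $O(K/t)=O(s_0\omega_1)$, so after scaling it can be included in $V_1$ or $V_2$.

Suppose $m\ge2$. Write $S-\mathbb ES=\sum_j(L_j+\rho_j)$, where
$$L_j=-\frac{w_j\bar\xi_j}{ms_0},\qquad\rho_j=\frac{w_j(Q_j-\mathbb EQ_j)}{ms_0}.$$
Let $\sigma_j$ and $\Lambda_j$ belong to the model of worker $j$. Lemma 1 gives $\mathbb E\rho_j^2+|\mathbb EL_j\rho_j|\lesssim\Lambda_j/(m\sigma^2)$. We have $\Lambda_j\lesssim K^2/t$, and $v_1+v_2\le2$ implies $\frac1m\sum_j\sigma_j\lesssim\sigma$. Therefore
$$\|\rho_j\|_{L_2}\lesssim\omega_1,\qquad\textstyle\sum_j(\mathbb E\rho_j^2+|\mathbb EL_j\rho_j|)\lesssim\Lambda/\sigma^2\lesssim\eta . \tag{9}$$

Let $W$ be the sum of $L_j+\rho_j$ over half $l$. Fix a worker in that half, drop its index, and put $\nu=\mathbb EL^2$. Its contribution to $\mathbb E[v_lf'(W)-Wf(W)]$ is
$$\mathbb E[\nu\bar f'(L+\rho)-(L+\rho)\bar f(L+\rho)],\qquad\text{where }\bar f(x)=\mathbb Ef(W-L-\rho+x).$$
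Write $\bar f(x)=\bar f(0)+\bar f'(0)x+R(x)$. The affine part contributes $-\bar f'(0)(2\mathbb EL\rho+\mathbb E\rho^2)$.

The remainder satisfies $|R''|\le1$ and $|(xR(x))'|\le4\min(|x|,x^2)$. Replacing $L+\rho$ by $L$ in its contribution therefore costs
$$O\big(\nu\,\mathbb E|\rho|+\mathbb E|\rho|L^2+\mathbb E\rho^2\big),$$
as one sees by separating the cases $|\rho|\le|L|$ and $|\rho|>|L|$. After this replacement, the second fact bounds the contribution by $O(\omega_1\nu)$. Also, $\mathbb EL^4\lesssim\nu^2+\omega_1^2\nu$, so Cauchy–Schwarz and (9) give $\mathbb E|\rho|L^2\lesssim\omega_1\nu+\mathbb E\rho^2$.

The worker's total contribution is thus $O(\omega_1\nu+\mathbb E\rho^2+|\mathbb EL\rho|)$. By (9), these sum to $O(\eta)$, and the first fact provides the coupling. ∎

## C. Proof of Theorem 1

The next result isolates the effect of $\omega_3$ as a deterministic shift. It is also used for the lower bounds.

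**Proposition 1.** *Suppose $\eta\le c_*$. There are numbers $\theta,\theta'\ge0$ with $|\theta-\theta'|\lesssim\omega_3$, and an absolute constant $c_2$, such that*
$$\|F(s_0\,\cdot)-\Psi_\theta\|_\infty\le c_2\eta',\qquad\mathbb E\|F^*(s_0\,\cdot)-\Psi_{\theta'}\|_\infty\le c_2\eta' .$$
*Moreover, for $a\in(0,1)$ and $r>0$,*
$$a\ge\Psi_{\theta'}(r)+c_2\eta'\ \implies\ \mathbb P(\varepsilon\le q^*(a))\ge\Psi_\theta(r)-c_2\eta',$$
$$a\le\Psi_{\theta'}(r)-c_2\eta'\ \implies\ \mathbb P(\varepsilon\le q^*(a))\le\Psi_\theta(r)+c_2\eta' .$$

*Proof.* **Step 1: the true error.** Take $z=H^{-1/2}\tilde a_i$ with $i$ uniform, and $u=H^{-1/2}g/\delta$. This is a model with bound $K$, and its $\sigma$ is that of Section 3. Since $H^{-1/2}\tilde H_jH^{-1/2}=I+D_j$, on $\bigcap_j\mathcal E_j$ we have
$$\varepsilon=s_0|S|,\qquad S=(\bar Y-1)/s_0,\qquad\bar Y=\tfrac1m\textstyle\sum_jY_j .$$
By (6) and (8), this event fails with probability $O(\eta')$.

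Put $\theta=\mathbb EQ/s_0$. Lemma 5 applies with $v_1+v_2=1$ and gives
$$|S-\theta-Z|\le V,\qquad Z=Z_1+Z_2\sim N(0,1),\qquad V=V_1+V_2. \tag{10}$$
It also gives the claim about $F$. By Lemma 1 and (8),
$$\|\bar Y-\mathbb EY\|_{L_2}\lesssim s_0,\qquad\|\bar Y-1\|_{L_2}\lesssim\eta .$$

**Step 2: the bootstrap error.** Condition on the sampled rows. On $\mathcal E_j$, let $z^*$ be uniform on the $t$ vectors of worker $j$, and put
$$z'=G_j^{1/2}z^*,\qquad u'=G_j^{1/2}u/\sqrt{Y_j}.$$
This is a model with bound $2K$, because $\Sigma+D_j\preceq I+D_j$. Marking its quantities by primes, we have $\sigma_j'=\hat\sigma_j/Y_j$ and $\beta_j'=\hat\beta_j/Y_j$. On $\mathcal E_j'$, we also have $g^\top(\tilde H_j^*)^{-1}g=\delta^2Y_jY_j'$. Thus, on $\bigcap_j\mathcal E_j$ and outside conditional probability $O(\eta')$,
$$\varepsilon^*=s_0|S^*|/\bar Y,\qquad S^*=\frac1{ms_0}\sum_jY_j(Y_j'-1).$$

Write $\mathbb E^*$ for conditional expectation. Let $\hat b_j=Y_j\mathbb E^*Q_j'$ on $\mathcal E_j$, and $\hat b_j=\beta/t$ otherwise. Lemma 1 for the primed model gives $\hat b_j=\hat\beta_j/t+O(K^2/t^2)$ pointwise. Lemmas 1 and 2(a) then give
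$$0\le\hat b_j\lesssim K/t,\qquad|\mathbb E\hat b_j-\mathbb EQ|\lesssim K^2/t^2,\qquad\operatorname{var}\hat b_j\lesssim K^3/t^3 . \tag{11}$$
Define $\theta'=\mathbb E\hat b_1/(s_0\mathbb EY)$. Since $\mathbb EY=1+O(K/t)$, we obtain $|\theta-\theta'|\lesssim K^2/(t^2s_0)\le\omega_3$.

Let $\hat v_l$ be the sum of $\hat\sigma_j^2/(m\sigma^2)$ over half $l$ if $m\ge2$, and let $\hat v_l=v_l\hat\sigma^2/\sigma^2$ if $m=1$. These are the variances in Lemma 5 for $S^*$. By Lemma 2(b) and the independence of the workers,
$$\|\hat v_l-v_l\|_{L_2}\lesssim\Lambda/\sigma^2+K/(\sigma\sqrt{mt})\lesssim\eta .$$
Let $\mathcal G$ be the event that all $\mathcal E_j$ hold and that $|\bar Y-1|$, $|\hat v_1-v_1|$ and $|\hat v_2-v_2|$ are at most $1/6$. Then $\mathbb P(\mathcal G^c)\lesssim\eta'$. On $\mathcal G$, Lemma 5 yields
$$\|F^*(s_0\,\cdot)-\Psi_{\hat\theta,\hat s}\|_\infty\lesssim\eta',\qquad\hat\theta=\frac{\sum_j\hat b_j}{ms_0\bar Y},\qquad\hat s=\frac{\sqrt{\hat v_1+\hat v_2}}{\bar Y}\in[\tfrac12,2]. \tag{12}$$

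**Step 3: separating the halves.** We claim that, on $\mathcal G$,
$$|\hat\theta-\theta'|+|\hat s-1|\le U=U_1+U_2, \tag{13}$$
where $U_l\ge0$ depends only on half $l$ and $\|U_l\|_{L_2}\lesssim\eta$.

If $m\ge2$, the left side is at most a constant times
$$\Big|\sum_j\frac{\hat b_j-\mathbb E\hat b_j}{ms_0}\Big|+\frac K{ts_0}|\bar Y-\mathbb EY|+|\bar Y-1|+|\hat v_1+\hat v_2-1| .$$
Each term is the absolute value of a sum over workers, and we split each sum by halves. By (11), the halves of the first sum have $L_2$ norm $O(K^{3/2}/(\sigma t))=O(\eta)$. The estimates in Steps 1 and 2 show that the other halves are also $O(\eta)$.

If $m=1$, then $\hat\theta,\theta'\lesssim\omega_1$ by (11). Using Lemma 2(c), $|Y-1|\le2\|y\|$ and $\sigma\le\sqrt K$, we get
$$|\hat s-1|\lesssim|\tilde\sigma^2-\sigma^2|/\sigma^2+|\bar\xi|/\sigma+\sqrt K\|y\|/\sigma .$$
Each term is the norm of a sum of independent centered variables, and each half-sum has $L_2$ norm $O(\omega_1)$.

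This proves (13). The claim about $F^*$ now follows from (12) and Lemma 4.

**Step 4: coverage.** On $\mathcal G$, define $\hat r$ by $\Psi_{\hat\theta,\hat s}(\hat r)=\Psi_{\theta'}(r)$. Lemma 4 gives
$$|\hat r-r|\lesssim U(1+|r-\theta'|)\lesssim(1+\omega_3)\,U\,(1+|r-\theta|).$$
Suppose that exactly one of the events $|S|\le\hat r$ and $|\theta+Z|\le r$ occurs. By (10), $|Z-x|\le V+|\hat r-r|$ for one of the two points $x=\pm r-\theta$. Both points satisfy $|x|\ge|r-\theta|$, so Lemma 3 gives
$$\big|\mathbb P(\mathcal G\cap\{\varepsilon\le s_0\hat r\})-\Psi_\theta(r)\big|\lesssim\eta' .$$
Take $c_2$ large. By (12), on $\mathcal G$ the first condition on $a$ implies $q^*(a)\ge s_0\hat r$, and the second implies $q^*(a)\le s_0\hat r$. Both implications follow. ∎

**Proof of Theorem 1.** We may assume $\omega\le c_*/2$, since otherwise the bounds are trivial. Then $\eta\le c_*$, $\eta'\lesssim\omega$ and $\|\Psi_\theta-\Psi_{\theta'}\|_\infty\lesssim\omega$. The second bound in (4) follows at once from Proposition 1.

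For the first, apply the proposition with $r$ chosen so that $\Psi_{\theta'}(r)=a\mp c_2\eta'$. If one of these values lies outside $(0,1)$, the corresponding inequality is trivial.

Finally, the $B$ bootstrap values can be generated by applying $q^*$ to $B$ independent uniform variables that are independent of the sampled rows. Hence $\hat q_\alpha=q^*(T)$, where $T$ is their $\lceil(1-\alpha)B\rceil$-th order statistic. Apply (4) conditionally on $T$, and use $\mathbb ET=\lceil(1-\alpha)B\rceil/(B+1)$. ∎

**Proof of Corollary 1.** If $\tilde a_i^\top H^{-1}g=0$ for all $i$, then $\tilde H_jH^{-1}g=g$, so $\varepsilon=0$. Otherwise $1/\tau\lesssim1+\gamma$. Then $\omega_1\lesssim(1+\gamma)K/\sqrt{mt}$, and $m\lesssim t$ gives $\omega_2+\omega_3\lesssim(1+\gamma)^2K^2/t$. Apply Theorem 1 and average over $w_k$. ∎

## D. Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, recall that $\omega_2\le\sqrt{\omega_1\omega_3}$, and note that $\omega_3/\omega_1=mK/t$. We treat the cases $m\ge At/K$ and $m<At/K$ separately, where $A\ge1$ is an absolute constant chosen in Section D.1.

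### D.1. Many Workers

Suppose $m\ge At/K$, so that $\omega\asymp\omega_3$.

**The example.** Let $\lambda$ be uniform on $\{\frac12-\tau,\frac12+\tau\}$. Independently, let $e$ be uniform on the signed coordinate vectors of $\mathbb R^N$. Take
$$z=(\sqrt\lambda,\ \sqrt{K-1}\,e),\qquad u=(1,0,\dots,0).$$
This model has bound $K$ and $\sigma=\tau$. We choose $N$ so large that, except with probability $(mt)^{-60}$, no worker draws the same coordinate of $\mathbb R^N$ twice, and so that $(K-1)/N\le1/2$.

The model arises from ridge regression. Take $\gamma=1$ and $H=(I-\Sigma)^{-1}$. Use as rows the equally likely values of $H^{1/2}z$, repeated until $n\ge mt$. With zero responses and $w_k=H^{-1/2}u$, the Hessian is $H$ and the gradient is $H^{1/2}u$.

Put
$$h=\frac{K-1}{t\,(1-(K-1)/N)}\asymp\frac Kt,\qquad\psi(x)=\frac1{1/2+x}.$$
Let $n_1,\dots,n_t$ be the resampling counts of one worker. When its coordinates are distinct, a Schur complement shows that its decrement and resampled decrement, divided by $\delta^2$, equal
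$$\mathsf Y=\psi\Big(\frac{\bar\lambda}{1+h}\Big),\qquad\mathsf Y^*=\psi(\bar\lambda^*-hW),$$
where
$$\bar\lambda=\frac1t\sum_i\lambda_i,\qquad\bar\lambda^*=\frac1t\sum_in_i\lambda_i,\qquad W=\frac1t\sum_i\frac{\lambda_in_i^2}{1+hn_i}.$$
We define $\mathsf Y$ and $\mathsf Y^*$ by these formulas on the whole probability space.

**The gap between the two biases.** Each $n_i$ is $\mathrm{Binomial}(t,1/t)$, so $\mathbb En_i^2=2+O(1/t)$, $\mathbb En_i^3=5+O(1/t)$ and $\mathbb En_i^4\lesssim1$. Hence
$$\mathbb EW=1-\tfrac52h+O(h^2+1/t).$$
Changing one $\lambda_i$ moves $W$ by at most $n_i^2/t$. Changing one resampled index from $i$ to $i'$ moves it by $O((1+n_i+n_{i'})/t)$. Thus Efron–Stein gives $\operatorname{var}W\lesssim1/t$.

Both $\bar\lambda$ and $\bar\lambda^*$ are symmetric about $1/2$, with fourth central moments $O(t^{-2})$. Their variances are $\tau^2/t$ and $2\tau^2/t+O(t^{-2})$. By Taylor's theorem and Cauchy–Schwarz, replacing $W$ by $\mathbb EW$ changes $\mathbb E\mathsf Y^*$ by $O(h/t)$. Expanding $\psi$ to fourth order about the mean of its argument now gives
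$$\mathbb E\mathsf Y=1+\tfrac12h-\tfrac14h^2+\tau^2/t+O(h^3+h/t),$$
$$\mathbb E\mathsf Y^*=1+h-\tfrac32h^2+2\tau^2/t+O(h^3+h/t).$$
It follows that $(\mathbb E\mathsf Y)^2-\mathbb E\mathsf Y^*=h^2\big(\frac54+O(h+1/K)\big)$.

Let $\nu=\mathbb E\mathsf Y-1$ and $\nu'=\mathbb E\mathsf Y^*/\mathbb E\mathsf Y-1$. If the constant in the theorem is large, then
$$\nu-\nu'\ge h^2,\qquad\nu'\ge h/3 . \tag{14}$$

**The case of large $\omega_3$.** The variances of $\mathsf Y$ and $\mathsf Y^*$ are $O((\tau^2+h^2)/t)$. Apply Chebyshev's inequality to their averages over the workers. By (14), we have $\varepsilon^*\le\nu-h^2/2<\varepsilon$ except with probability
$$\pi\lesssim\frac{\tau^2+h^2}{mth^4}\lesssim\omega_3^{-2}+K^{-1}.$$
Hence $\mathbb E\|F^*-F\|_\infty\ge1-2\pi$. Markov's inequality also gives $\mathbb P(\varepsilon\le q^*(a))\le\pi+\pi/(1-a)$. Taking $a=1/2$, we find that $\mathcal C,\mathcal D\ge1/4$ once $\omega_3$ exceeds an absolute constant $A_0$, which does not depend on $A$.

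**The case $\omega_3\le A_0$.** Here $\eta'\le3(1+A_0^2)\omega_3/\sqrt A$, so Proposition 1 applies when $A$ is large. On $\mathcal E\cap\mathcal E'$, if the coordinates are distinct, then $\mathsf Y=Y$ and $\mathsf Y^*=YY'$. By (6) and the definitions of $\theta$ and $\theta'$,
$$s_0\theta=\nu+O(t^{-3}),\qquad s_0\theta'=\nu'+O(t^{-3}).$$
Thus (14) gives $\theta-\theta'\gtrsim\omega_3$. It also gives $\theta'\gtrsim h/s_0\gtrsim\sqrt K$, so $\theta'\ge1$. With $\phi$ the standard normal density,
$$\Psi_{\theta'}(\theta')-\Psi_\theta(\theta')=\int_{\theta'}^{\theta}\phi(x-\theta')\big(1-e^{-2x\theta'}\big)\,dx\gtrsim\omega_3\wedge1 .$$
Choose $A$ so that $4c_2\eta'$ is smaller than this difference. Proposition 1, with $r=\theta'$ and $a=\Psi_{\theta'}(\theta')-c_2\eta'$, then gives $\mathcal C,\mathcal D\gtrsim\omega_3\wedge1$.

### D.2. Few Workers

Suppose $m<At/K$. Since $A$ is now fixed, $\omega\asymp\omega_1$.

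**The example.** Consider ridge regression with $d=1$, $\gamma=1$ and $g\ne0$. A fraction $p$ of the rows equal $\sqrt K$, and the rest equal zero. Here $p$ is rational and $2\tau^2/K^2\le p\le8\tau^2/K^2$. The problem belongs to the class, since $\mu_k^\gamma d_k^\gamma=K/(1+Kp)$ and
$$\sigma_p=\frac{K\sqrt{p(1-p)}}{1+Kp}\in[\tau,3\tau].$$

With probability $(1-p)^{mt}\ge e^{-16/\omega_1^2}$, every sampled row is zero. In that event $\varepsilon^*\equiv0$, whereas $\varepsilon=Kp>0$. Letting $a\uparrow1$ for the first bound, and comparing $F^*(0)$ with $F(0)$ for the second, we get
$$\mathcal C\ge e^{-16/\omega_1^2},\qquad\mathcal D\ge e^{-32/\omega_1^2}. \tag{15}$$
Together with Section D.1, this shows that $\mathcal C$ stays away from zero whenever $\omega$ does. This proves (c).

**Completion of (b).** Let $m=1$. The event $\varepsilon\le q^*(a)$ is the same as $F^*(\varepsilon-)<a$, where $F^*(\varepsilon-)$ denotes the left limit. The variable $F^*(\varepsilon-)$ is a function of the number of nonzero sampled rows. That number is an integer with variance at most $8/\omega_1^2$, so by Chebyshev's inequality it has an atom of mass $\gtrsim\omega_1\wedge1$.

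A law on $[0,1]$ with an atom of mass $\pi$ has Kolmogorov distance at least $\pi/2$ from the uniform law. Hence $\mathcal C\gtrsim\omega_1\wedge1$, which proves (b).

**Completion of (a).** By (15), we may assume that $\omega_1$ is smaller than any given absolute constant. Choose rational numbers $p_0\in[2\tau^2/K^2,3\tau^2/K^2]$ and $p_1=(1+x)p_0$, where $A'\omega_1\le x\le2A'\omega_1\le1$ and $A'$ is a large constant. For large $K$,
$$\frac{d\log\sigma_p}{d\log p}=\frac12-\frac p{2(1-p)}-\frac{Kp}{1+Kp}\ge\frac13 ,$$
so $\sigma_{p_1}\ge(1+x/4)\sigma_{p_0}$.

In one dimension, $\beta=\sigma^2$. Lemma 1 and Proposition 1 therefore show that the error distribution $F_p$ satisfies
$$\big\|F_p(\sigma_p\,\cdot/\sqrt{mt})-\Psi_{\theta_p}\big\|_\infty\lesssim\omega_1,\qquad\theta_p=\sigma_p\sqrt{m/t}\lesssim1 .$$
The function $\Psi_\theta(r)$ decreases in $\theta\ge0$. Evaluating both error distributions at $\sigma_{p_0}/\sqrt{mt}$ thus gives
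$$\|F_{p_0}-F_{p_1}\|_\infty\ge\Psi_{\theta_{p_0}}(1)-\Psi_{\theta_{p_0}}\Big(\frac1{1+x/4}\Big)-O(\omega_1).$$
The difference of the first two terms is $\gtrsim x$. Hence the right side is at least $\omega_1$ when $A'$ is large.

Let $P_0$ and $P_1$ be the two laws of the sampled rows. Then
$$\mathrm{KL}(P_1\|P_0)\le\frac{mt\,p_0x^2}{1-p_0}\le24A'^2 .$$
We use the inequality $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}(P_1\|P_0)}$ (Tsybakov, 2009, Lemma 2.6). By the triangle inequality, every estimate $\hat F$ computed from the sampled rows satisfies
$$\mathbb E_0\|\hat F-F_{p_0}\|_\infty+\mathbb E_1\|\hat F-F_{p_1}\|_\infty\ge\tfrac12e^{-24A'^2}\omega_1 .$$
The bootstrap distribution $F^*$ is such an estimate, because $g$ cancels from $\varepsilon^*$ when $d=1$. Hence $\mathcal D\gtrsim\omega_1$, which proves (a). ∎
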